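# On the Minimized Difference Estimator of the Error Variance in Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a single-index model the responses can be sorted along any trial index, and the first-order difference estimator of the error variance $\sigma^2$ can be minimized over that index. We determine the behavior of this minimum for sample size $n$ and arbitrary dimension $p$. It is consistent if and only if $p\log n=o(n)$. When $p\log n/n\to\gamma$, it converges to an information-constrained transport cost that depends only on $\gamma$ and the error law. Throughout the consistent range, its conditional bias is asymptotic to $-\sigma^2\{(p-1)\log(n^3p)/(2n)\}^{1/2}$, and it is asymptotically normal with the efficient variance. This variance is smaller than that of the same statistic at the true index. For fixed $p$, division by an explicit constant gives an efficient estimator with no tuning parameter. Four error moments suffice.

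## 1 Introduction

Consider independent observations from the single-index model (SIM)

$$Y_i=g(\theta'X_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_i\in\mathbb R^p$, $p\ge2$, the link $g$ and the index vector $\theta$ are unknown, and the errors have mean zero and variance $\sigma^2$.

If $\theta$ were known, one could sort the responses along $\theta'X_i$ and estimate $\sigma^2$ by half the mean squared successive difference (Rice 1984). This estimator has asymptotic variance $\{\mathrm{Var}(\epsilon^2)+\sigma^4\}/n$. The efficiency bound is $\mathrm{Var}(\epsilon^2)/n$ (Tong, Ma and Wang 2013), and no difference sequence of fixed order attains it (Hall, Kay and Titterington 1990). The difference-type estimators known to attain it use a growing number of neighbors, which has to be chosen (Müller, Schick and Wefelmeyer 2003, Tong and Wang 2005). Recent work on optimal rates (Shen, Gao, Witten and Han 2020, Aronow and Lopatto 2026, Dobriban, Mukherjee, Robins and Wang 2026) concerns mean functions with no unknown index.

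For unknown $\theta$, Kulasekera and Lin (2006) minimized two criteria over the index, a residual sum of squares and a kernel-weighted U-statistic, and proved both minima asymptotically normal. Wang, Xue, Zhu and Chong (2010) estimated the error variance in a partially linear SIM. These results are for fixed $p$ and require bandwidths. Kulasekera and Lin also mention the sorted difference statistic, but set it aside as hard to analyze without an external estimate of $\theta$. In their simulations, both minimized criteria tend to fall below $\sigma^2$.

We ask what happens when the sorted difference statistic is itself minimized over the index. One might expect the search to add bias and variability to an estimator that is already inefficient. It does add a bias, of larger order than $n^{-1/2}$, whose leading term is free of the link and the design. However, it also removes the excess variance $\sigma^4/n$ completely, in every dimension for which the estimator is consistent. For fixed $p$ the bias can be corrected by a known factor, so that first-order differences alone give an efficient estimator. We also find the exact limit when $p$ is too large for consistency.

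It is familiar that estimating a nuisance parameter can lower a variance (Pierce 1982), but the mechanism here is different. The excess variance comes from the lag-one serial covariance of the sorted errors. Minimization replaces this covariance by the largest of many nearly independent copies, and the largest copy is nearly deterministic. This is the behavior of the random energy model of Derrida (1981). To prove it in growing dimension we follow the route from extremality through chaos to small variance that Chatterjee (2014) developed for Gaussian fields. Our field is not Gaussian and is discontinuous in the index.

Section 2 defines the estimator and states the results. Section 3 evaluates the formulas numerically, and Section 4 contains the proofs.

## 2 The Variance Estimator

### 2.1 Construction

Let $D$ be the set of unit vectors $\alpha$ for which $\alpha'X_1,\dots,\alpha'X_n$ are distinct. For $\alpha\in D$, let $G_\alpha$ be the set of the $n-1$ unordered pairs $ij$ that are adjacent when these projections are sorted. Define

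$$R(\alpha)=\frac1{2n}\sum_{ij\in G_\alpha}(Y_i-Y_j)^2,\qquad \hat R=R(\hat\theta)=\min_{\alpha\in D}R(\alpha).\tag{2.1}$$

The minimum exists because $R$ takes finitely many values. The relative bias will be described by

$$\rho_n=\Big\{\frac{(p-1)\log(n^3p)}{2n}\Big\}^{1/2}.\tag{2.2}$$

Informally, the directions that compete for the minimum lie within about $(p/n)^{1/4}$ of $\pm\theta$, and the adjacent pairs are renewed when $\alpha$ moves by about $1/n$. There are thus about $N=(n^3p)^{(p-1)/4}$ nearly independent competitors, and $\rho_n=(2\log N/n)^{1/2}$.

### 2.2 Model Assumptions and Main Results

The dimension $p$, the law of $X$, the vector $\theta$ and the link $g$ may depend on $n$. The positive constants $c_0,C_0$ below do not. Since $\hat R$ is invariant under invertible affine maps of the covariates, we standardize $X$.

(A1) The errors are i.i.d. and independent of the covariates. Their law $\mu$ does not depend on $n$ and has mean zero and variance $\sigma^2\in(0,\infty)$.

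(A2) The covariates are i.i.d., with $EX=0$, $EXX'=I_p$, $\|\theta\|=1$ and $E|\theta'X|^5\le C_0$. For every orthonormal pair $a,b$, the vector $(a'X,b'X)$ has a density $f_{a,b}$ satisfying

$$\int_{\mathbb R^2}\sup_{\|y-x\|\le t}f_{a,b}(y)\,dx\le1+C_0t,\qquad 0<t\le1.\tag{2.3}$$

(A3) $|g(s)-g(t)|\le C_0|s-t|$ for all $s,t$.

(A4) There is a Borel set $J$ with $P(\theta'X\in J)\ge c_0$ such that $|g(s)-g(t)|\ge c_0|s-t|$ for $s,t\in J$.

**Remark 2.1.** After standardization, (A2) holds for a fixed Lipschitz density on a convex body, the type of random design used by Kulasekera and Lin (2006). Indeed, the analogue of (2.3) holds in $\mathbb R^p$ and passes to marginals.

It also holds for all log-concave laws, uniformly in $p$. In that case $f_{a,b}$ has convex level sets and is at most $Ce^{-c\|x\|}$ with absolute constants, so (2.3) follows from Steiner's formula.

In a fixed model, (A4) holds whenever $P\{g'(\theta'X)\ne0\}>0$. To see this, cover $\{g'\neq0\}$ by the sets of $t$ such that $|g(s)-g(t)|\ge|s-t|/k$ for $|s-t|\le1/k$, and cut these sets into pieces of diameter at most $1/k$.

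Write $\mathbf X=(X_1,\dots,X_n)$, $\tau^2=\mathrm{Var}(\epsilon^2)$ and $b_n=\sigma^2-E(\hat R\mid\mathbf X)$.

**Theorem 2.2.** *Assume (A1)–(A4), $E\epsilon^4<\infty$ and $p\log n=o(n)$. Then:*

(i) *$b_n=\sigma^2\rho_n\{1+o_p(1)\}$.*

(ii) *$nE\big[(\hat R+b_n-n^{-1}\sum_i\epsilon_i^2)^2\mid\mathbf X\big]=o_p(1)$. In particular,*
$$\sqrt n\,(\hat R-\sigma^2+b_n)\xrightarrow{\mathcal D}N(0,\tau^2).$$

(iii) *If $p$ is fixed, then $b_n=\sigma^2\rho_n+o_p(n^{-1/2})$.*

*Proof.* Combine Lemmas 4.5 and 4.7, as explained after the latter. □

**Corollary 2.3.** *Under the conditions of Theorem 2.2 with $p$ fixed, $\hat\sigma^2=\hat R/(1-\rho_n)$ satisfies*
$$\hat\sigma^2=\frac1n\sum_{i=1}^n\epsilon_i^2+o_p(n^{-1/2}),\qquad \sqrt n\,(\hat\sigma^2-\sigma^2)\xrightarrow{\mathcal D}N(0,\tau^2).$$

*Proof.* By (ii) and (iii), $\hat R=n^{-1}\sum\epsilon_i^2-\sigma^2\rho_n+o_p(n^{-1/2})$. Also $\rho_n(n^{-1}\sum\epsilon_i^2-\sigma^2)=o_p(n^{-1/2})$. □

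**Remark 2.4.** The influence function $\epsilon^2-\sigma^2$ is the efficient one even when $\theta$ is known (Tong et al. 2013, Section 4). For normal errors, $\hat\sigma^2$ has asymptotic variance $2\sigma^4/n$, while the infeasible $R(\theta)$ has $3\sigma^4/n$.

The two estimators of Kulasekera and Lin (2006) have limiting variance $\tau^2EW^2/(EW)^2$, where $W$ is a trimming weight or the density of the index at $\theta'X$. They note that the first factor can be brought to one by relaxing the trimming. Their theorems need at least eight moments, and the number grows linearly with $p$. Our four moments are the fewest for which $\tau^2$ is finite. On the other hand, they allow fixed designs and error laws that depend on $x$, which we do not.

To describe larger dimensions, let $\pi$ range over the laws of pairs $(\epsilon,\epsilon')$ with both marginals equal to $\mu$. Let $I(\pi)$ be the mutual information and $d(\pi)=\frac12E_\pi(\epsilon-\epsilon')^2$. Put

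$$V(\gamma)=\inf\{d(\pi):I(\pi)\le\gamma\},\qquad0\le\gamma\le\infty.\tag{2.4}$$

This function, including its form for normal laws, is known in source coding and optimal transport (Li, Klejsa and Kleijn 2011, Bai, Wu and Özgür 2023).

**Theorem 2.5.** *Assume (A1)–(A3). If $p\log n/n\to\gamma\in[0,\infty]$, then $\hat R\to V(\gamma)$ in probability.*

*Proof.* See Lemmas 4.9–4.11. □

**Corollary 2.6.** *Under (A1)–(A3), $\hat R$ is consistent for $\sigma^2$ if and only if $p\log n=o(n)$. For normal errors the limit in Theorem 2.5 is*
$$\sigma^2\big(1-\sqrt{1-e^{-2\gamma}}\,\big).$$

*Proof.* Clearly $V(0)=\sigma^2$. Take a bounded $\psi$ with $E\psi(\epsilon)=0$ and $E\epsilon\psi(\epsilon)\ne0$. For small $\eta>0$, the coupling with density $1+\eta\psi(x)\psi(y)$ relative to $\mu\otimes\mu$ has $d(\pi)<\sigma^2$ and arbitrarily small information. Hence $V(\gamma)<\sigma^2$ for $\gamma>0$, and the first claim follows by taking subsequences. For normal marginals with correlation $r$, we have $d(\pi)=\sigma^2(1-r)$ and $I(\pi)\ge-\frac12\log(1-r^2)$, with equality for the bivariate normal law. □

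### 2.3 Applications

For fixed $p$, the minimizing order also provides a standard error. Let

$$\hat\tau^2=\frac1{2n}\sum_{ij\in G_{\hat\theta}}(Y_i-Y_j)^4-4\hat\sigma^4.$$

Lemma 4.8 shows that $\hat\tau^2$ is consistent for $\tau^2$. This gives confidence intervals for $\sigma^2$, and a bandwidth-free version of the two-sample test of Kulasekera and Lin (2006).

**Theorem 2.7.** *Let two independent samples satisfy the conditions of Corollary 2.3, with $\tau_1,\tau_2>0$ and $\min(n_1,n_2)\to\infty$. If $\sigma_1^2=\sigma_2^2$, then*
$$\frac{\hat\sigma_1^2-\hat\sigma_2^2}{(\hat\tau_1^2/n_1+\hat\tau_2^2/n_2)^{1/2}}\xrightarrow{\mathcal D}N(0,1).$$

*Proof.* Use Corollary 2.3, Lemma 4.8 and independence. □

The two models may have different links, designs and dimensions. The correction cannot be omitted. With $p_1=p_2$ and $n_2=2n_1$, for example, the statistic based on $\hat R_1-\hat R_2$ diverges under the null hypothesis at rate $(\log n_1)^{1/2}$.

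## 3 Numerical Illustration

Table 1 compares $\rho_n$ with the asymptotic relative standard deviation for normal errors. Its entries are evaluations of the formulas, not simulation results.

Table 1: Leading relative bias $\rho_n$ and relative standard deviation.

| $n$ | $p=2$ | $p=3$ | $p=6$ | $\sqrt{2/n}$ |
|---|---|---|---|---|
| 100 | .269 | .386 | .625 | .141 |
| 1000 | .103 | .148 | .237 | .045 |
| 10000 | .038 | .054 | .086 | .014 |

For normal errors and $\gamma=0.01,\ 0.1,\ 1$, the limit $V(\gamma)/\sigma^2$ equals $.859,\ .574,\ .070$.

The proof of Theorem 2.2(iii) discards terms of order $\log\log n/\sqrt{\log n}$ on the scale of the standard deviation. The correction may therefore be inaccurate at moderate $n$. For growing $p$ we identify $b_n$ only to first order, which is not enough for confidence intervals. The exact minimum can be computed in polynomial time for fixed $p$ by enumerating orders, and we make no computational claim otherwise.

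## 4 Proofs

Section 4.1 treats quadratic forms along deterministic paths, and Section 4.2 describes the paths generated by the design. Theorem 2.2 is proved in Section 4.3 and Theorem 2.5 in Section 4.4.

A *path* is the edge set of a Hamiltonian path on $\{1,\dots,n\}$. The letters $c,C$ denote positive constants free of $n$ and $p$, and "whp" means with probability tending to one. For a path $G$ and $y\in\mathbb R^n$, put

$$Q_G(y)=\frac1{2n}\sum_{ij\in G}(y_i-y_j)^2,\qquad Z_G(y)=\frac1{\sqrt n}\sum_{ij\in G}y_iy_j.$$

Then $Q_G^{1/2}$ is a seminorm and $Q_G(y)\le2n^{-1}\sum y_i^2$. We also write

$$T_i=\theta'X_i,\quad m_i=g(T_i)-g(0),\quad S_G=Q_G(m),\quad L=p\log n,\quad u_n=\sqrt n\rho_n,$$

and $s(\alpha,\beta)$ for the sine of the angle between $\alpha$ and $\beta$.

Let $\mathcal G=\{G_\alpha:\alpha\in D\}$. The orders correspond to the regions cut out by $k=\binom n2$ hyperplanes through the origin. There are at most $2\sum_{j<p}\binom{k-1}j$ such regions; see Cover (1967) for the exact number of orders. Hence, for $p\le n$,

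$$|\mathcal G|\le(en^2/p)^p\le e^{3L}.\tag{4.1}$$

We often use the inequality of McDiarmid (1989). If a function $F$ of $k$ independent variables changes by at most $b$ when one of them is changed, then

$$P(|F-EF|\ge t)\le2\exp\{-2t^2/(kb^2)\}.\tag{4.2}$$

Lemmas 4.2–4.5 treat two cases together, each with its own accuracy $a_n$:

- Case F: $p$ is fixed and $a_n=1$.
- Case G: $L=o(n)$ and $a_n=\sqrt L$.

In both cases $u_n^2\asymp L$, and $\kappa=\max\{(\log n)^{-2},(L/n)^{1/2}\}$ satisfies

$$\kappa\to0,\qquad L=o(\kappa n),\qquad\kappa L=o(a_n^2).$$

Moreover,

$$\log N=\tfrac12u_n^2+O(p\log\log n)\quad\Longrightarrow\quad\sqrt{2\log N}=u_n+o(a_n).\tag{4.3}$$

### 4.1 General Results

**Lemma 4.1.** *Let $\xi_1,\dots,\xi_k$ be i.i.d. with mean $0$, variance $1$, $|\xi_i|\le M$ and $E|\xi_i|^3\le B$. Let $\Psi=\sum t_{ij}\xi_i\xi_j$, summed over the edges of a graph with degrees at most $4$, where $|t_{ij}|\le\bar t\le1$. Then*
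$$\Big|\log Ee^\Psi-\frac12\sum t_{ij}^2\Big|\le C_B\,k\,\bar t^{\,3}e^{14\bar tM^2}.$$

*Proof.* Let $E_s$ refer to the law with density proportional to $e^{s\Psi}$. Then
$$\log Ee^\Psi=\int_0^1\sum t_{ij}E_s(\xi_i\xi_j)\,ds.$$
Fix an edge $ij$. The terms of $s\Psi$ containing $\xi_i$ or $\xi_j$ add up to
$$A=st_{ij}\xi_i\xi_j+h_i\xi_i+h_j\xi_j,$$
where $h_i=s\sum_{l\ne j}t_{il}\xi_l$ and $h_j$ is defined likewise. Put $K=e^{7\bar tM^2}$ and $w=\bar t^{\,2}+h_i^2+h_j^2$.

Let $E'$ integrate $\xi_i,\xi_j$ under their original law. We have $|e^A-1-A|\le KA^2$, $E'A=0$ and $E'(\xi_i\xi_jA)=st_{ij}$. Therefore
$$1\le E'e^A\le1+CKw,\qquad|E'(\xi_i\xi_je^A)-st_{ij}|\le CKw.$$
The ratio $E'(\xi_i\xi_je^A)/E'e^A$ is the tilted conditional mean of $\xi_i\xi_j$ given the other variables. Hence $|E_s(\xi_i\xi_j)-st_{ij}|\le CKE_sw$.

The tilted conditional density of a single $\xi_l$ is at most $K$, since its normalizing constant is at least one by Jensen's inequality. Thus $E_s\xi_l^2\le K$ and $E_sw\le CK\bar t^{\,2}$. Summing over at most $2k$ edges proves the lemma. □

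In the next two lemmas, the $\zeta_i$ are i.i.d. with a fixed law having mean $0$, variance $1$ and a finite fourth moment.

**Lemma 4.2.** *In either case there is a sequence $M=M_n\to\infty$ with*

$$M^2=o(\sqrt n/a_n),\qquad\frac{LM^2}{\log M}+nE[\zeta_1^2;|\zeta_1|>M]=o(\sqrt n\,a_n).\tag{4.4}$$

*Let $\xi_i$ be the standardized version of $\bar\zeta_i=\zeta_i\mathbf 1(|\zeta_i|\le M)$. Then $\max_G|Z_G(\zeta)-Z_G(\xi)|=o_p(a_n)$, where the maximum is over all paths. Moreover,*

$$\log Ee^\Psi=\frac12\sum t_{ij}^2+o(a_n^2),\tag{4.5}$$

*uniformly over forms as in Lemma 4.1 in at most $2n$ independent copies of $\xi_1$ with $\bar t=O\{L/(a_n\sqrt n)\}$.*

*Proof.* Put $v=\sqrt n/a_n\to\infty$ and $\omega=E[\zeta_1^4;\zeta_1^2>v^{1/2}]\to0$. Take $M^2=\max(v^{1/2},\omega^{1/2}v)$. Then $M^2=o(v)$ and $E[\zeta_1^2;|\zeta_1|>M]\le\omega/M^2=o(1/v)$. In Case F we also have $\log M\ge\frac18\log n$. This gives (4.4).

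An edge contributes to $Z_G(\zeta)-Z_G(\bar\zeta)$ only if its endpoint of larger modulus was truncated. Hence
$$|Z_G(\zeta)-Z_G(\bar\zeta)|\le2n^{-1/2}\sum_i\zeta_i^2\mathbf 1(|\zeta_i|>M)=o_p(a_n).$$
The mean of $\bar\zeta_1$ is $o(1/v)$ and its variance is $1-o(1/v)$. Therefore
$$|Z_G(\bar\zeta)-Z_G(\xi)|\le o(1/v)\,n^{-1/2}\sum_i(1+\xi_i^2)=o_p(a_n).$$

For large $n$ we have $|\xi_i|\le2M$, and $E|\xi_i|^3$ is bounded. In Case F, $\bar tM^2=o(\log n)$, so the error in Lemma 4.1 is at most $n^{-1/2+o(1)}$. In Case G, $\bar tM^2=o(1)$, so the error is $O(L\sqrt{L/n})=o(L)$. □

**Lemma 4.3.** *In either case, let $\mathcal H$ be a deterministic family of at most $N$ paths, where $\log N\asymp L$. Write $Z_G=Z_G(\zeta)$.*

(i) *$\max_{G\in\mathcal H}|Z_G|\le\sqrt{2\log N}+o_p(a_n)$.*

(ii) *$\max\{|Z_G-Z_H|:G,H\in\mathcal H,\ |G\setminus H|\le C\kappa n\}=o_p(a_n)$.*

(iii) *If $|\mathcal H|=N$ and $|G\cap H|\le C\kappa n$ for distinct $G,H\in\mathcal H$, then $\max_{G\in\mathcal H}Z_G\ge\sqrt{2\log N}-o_p(a_n)$.*

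*Proof.* By Lemma 4.2 we may replace $\zeta$ by $\xi$. Fix a small $\eta>0$.

**(i)** For $x=\sqrt{2\log N}+\eta a_n$, Chernoff's bound and (4.5) give $P(|Z_G|>x)\le2\exp\{-x^2/2+o(a_n^2)\}=o(1/N)$.

**(ii)** Chernoff's bound with parameter $AL/a_n$ gives
$$P(Z_G-Z_H>\eta a_n)\le\exp\{-A\eta L+CA^2\kappa L^2/a_n^2+o(a_n^2)\}=e^{-A\eta L+o(L)}.$$
This is $o(N^{-2})$ for a large constant $A$.

**(iii)** For $G\ne H$ and $x,y=O(\sqrt L)$, (4.5) gives

$$\log E\exp(xZ_G+yZ_H)=\tfrac12(x^2+y^2)+o(a_n^2).\tag{4.6}$$

Put $\lambda=\sqrt{2\log N}-2\eta a_n$ and
$$W_G=e^{\lambda Z_G-\lambda^2/2}\,\mathbf 1(|Z_G-\lambda|\le\eta a_n).$$
Then $W_G\le Ne^{-\lambda\eta a_n}=o(N)$. By the Cauchy–Schwarz inequality,

$$P\big(\max_GZ_G\ge\lambda-\eta a_n\big)\ge\frac{(\sum_GEW_G)^2}{\sum_{G\ne H}EW_GW_H+o(N)\sum_GEW_G}.\tag{4.7}$$

Consider Case F. Under the measure $e^{\lambda Z_G+\lambda Z_H-\lambda^2}dP$, the moment generating function of $(Z_G-\lambda,Z_H-\lambda)$ tends to that of two independent standard normal variables, by (4.6). This holds along any sequence of pairs. Hence $EW_GW_H\to q^2$ uniformly, where $q=P(|N(0,1)|\le\eta)$. Likewise $EW_G\to q$. The right side of (4.7) tends to one.

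Consider Case G. By (4.6), $Ee^{\lambda Z_G-\lambda^2/2}=e^{o(L)}$. Taking $x=\lambda\pm\eta a_n$ and $y=0$ shows that the event $|Z_G-\lambda|>\eta a_n$ contributes at most $2e^{-\eta^2L/2+o(L)}$ to this expectation. Thus $EW_G=e^{o(L)}$ and $EW_GW_H\le e^{o(L)}$, so (4.7) is at least $e^{-o(L)}$.

If $\zeta_1$ is bounded, then $\xi=\zeta$ for large $n$. By (4.2), the maximum deviates from its mean by $\eta a_n$ or more with probability at most $2e^{-c\eta^2L}$. Its mean is therefore at least $\lambda-2\eta a_n$, and the maximum is at least $\lambda-3\eta a_n$ whp.

If $\zeta_1$ is unbounded, choose a bounded standardized function $\tilde\zeta_i$ of $\zeta_i$ with $\|\zeta_1-\tilde\zeta_1\|_2\le\eta^2$. Put $\zeta^\pm=\eta(\zeta+\tilde\zeta)\pm\eta^{-1}(\zeta-\tilde\zeta)$. These variables are centered, have variance at most $9\eta^2$, and satisfy
$$Z_G(\zeta)-Z_G(\tilde\zeta)=\tfrac14\{Z_G(\zeta^+)-Z_G(\zeta^-)\}.$$
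By (i), this difference is at most $C\eta^2\sqrt L$ in modulus for all $G\in\mathcal H$, whp. The bounded case now gives the claim. □

### 4.2 Technical Results on the Design

Taking $t=1$ in (2.3) shows that the densities of all one- and two-dimensional orthogonal projections of $X$ are bounded by a constant. We need three further facts.

First, for a subspace $\mathcal W$ of dimension $q$, let $\Xi=\sup\{\sum_i|w'X_i|:w\in\mathcal W,\ \|w\|\le1\}$. Symmetrization and contraction (Ledoux and Talagrand 1991, Chapters 4 and 6) give $E\Xi\le n+2E\sup_w\sum_ie_iw'X_i$, with independent random signs $e_i$. Hence

$$E\Xi\le n+2\sqrt{nq}.\tag{4.8}$$

Second, suppose $\mathcal W\perp\theta$ and $0<t<r\le1$. Let $w$ run over a maximal $2t$-separated subset of the ball of radius $r$ in $\mathcal W$, and let $\mathcal A(r,t)$ consist of the unit vectors along $\theta+w$. Then

$$|\mathcal A(r,t)|\ge\Big(\frac r{2t}\Big)^q,\qquad s(\alpha,\beta)\ge t\quad\text{for distinct }\alpha,\beta\in\mathcal A(r,t).\tag{4.9}$$

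The second bound holds because $\theta+w$ and $\theta+\tilde w$ have length at most $\sqrt2$ and span a parallelogram of area at least $\|w-\tilde w\|$.

Third, let $G$ be the path that sorts the numbers $T_i+w'X_i$. The sum of their squared spacings is at most their squared range. By (A3) and the seminorm property,

$$nS_G\le C\Big\{\max_iT_i^2+\sum_i(w'X_i)^2\Big\},\qquad\text{so}\qquad ES_G\le C(n^{-3/5}+\|w\|^2).\tag{4.10}$$

Now let $\delta=\kappa^3/n$, and let $\mathcal N$ be a maximal $\delta$-separated subset of the unit sphere. Almost surely $\mathcal N\subset D$. Comparing areas of spherical caps gives, for every unit vector $\beta$ and every $r\ge\delta$,

$$\#\{\alpha\in\mathcal N:s(\alpha,\beta)\le r\}\le(Cr/\delta)^{p-1}.\tag{4.11}$$

In particular, $|\mathcal N|\le e^{CL}$.

**Lemma 4.4.** *Assume (A2)–(A4) and $L=o(n)$. The following statements hold simultaneously whp.*

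(i) *If $\alpha\in D$, $\beta\in\mathcal N$ and $\|\alpha-\beta\|\le\delta$, then $|G_\alpha\setminus G_\beta|\le C\kappa n$.*

(ii) *If $\alpha,\beta\in\mathcal N$ and $s(\alpha,\beta)\ge\kappa^{-4}/n$, then $|G_\alpha\cap G_\beta|\le C\kappa n$.*

(iii) *For $\alpha,\beta$ as in (i), $S_{G_\alpha}\ge c\,s(\beta,\theta)^2$.*

(iv) *$\mathcal G$ contains $N$ paths, where $\log N=\frac12u_n^2+O(p\log\log n)$, such that any two share at most $C\kappa n$ edges and each has $\sqrt nS_G\le\sqrt p/\log n$.*

(v) *$\sum_im_i^4\le Cn$.*

*Proof.* If each of $n$ events has conditional probability at most $q$ given its predecessors, Chernoff's bound gives

$$P(\text{at least }3nq\text{ of the events occur})\le e^{-nq}.\tag{4.12}$$

Since $L=o(\kappa n)$, this bound with $q=C\kappa$ may be summed over $e^{O(L)}$ choices of directions.

**(i)** Fix $\beta$, and mark $i$ if $|\beta'(X_i-X_j)|\le\kappa/n$ for some $j<i$. By (4.12), whp at most $C\kappa n$ indices are marked, for every $\beta\in\mathcal N$. Each edge of $G_\beta$ of projected length at most $\kappa/n$ has a marked endpoint. Delete both endpoints of all such edges.

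Delete also every $i$ with $|(\alpha-\beta)'X_i|\ge\kappa/(2n)$. With $\mathcal W=\mathbb R^p$, there are at most $2\kappa^2\Xi$ of these, which is at most $\kappa n$ whp by (4.8). The remaining indices have the same order along $\alpha$ and $\beta$. So $|G_\alpha\setminus G_\beta|$ is at most three times the number of deleted indices.

**(ii)** Put $K=\kappa^{-1/2}$ and $\ell=K/(\kappa n)$. By Chebyshev's inequality and (4.12), at most $6\kappa n$ indices have one of their two projections outside $[-K,K]$. In each of the two paths, at most $2K/\ell=2\kappa n$ edges inside $[-K,K]$ are longer than $\ell$.

Every remaining common edge joins two points that are within $\ell$ of each other in both projections. The density of $(\alpha'X,\beta'X)$ is at most $C/s(\alpha,\beta)$. Thus, given the earlier points, point $i$ is this close to one of them with probability at most $Cn\ell^2/s(\alpha,\beta)\le C\kappa$. Apply (4.12) once more. The argument covers any deterministic collection of $e^{O(L)}$ pairs with $s(\alpha,\beta)\ge\kappa^{-4}/n$.

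**(iii)** Fix $\beta$ with $s=s(\beta,\theta)>0$, and write $\theta=(\theta'\beta)\beta+sb$ with a unit vector $b\perp\beta$. Let $U=\beta'X$ have density $f_U$. Given $U=u$ and a number $y$, the conditions $\theta'X\in J$ and $|g(\theta'X)-y|\le\eta s$ confine $b'X$ to a set of diameter at most $2\eta/c_0$. Hence, for all $y$,
$$P(|g(\theta'X)-y|>\eta s\mid U=u)\ge q(u):=\{P(\theta'X\in J\mid U=u)-C\eta/f_U(u)\}_+.$$
Integration over $|u|\le K$ gives $Eq(U)\ge c_0-K^{-2}-2CK\eta$. This is at least $c_0/2$ for suitable constants $K$ and $\eta$.

Let $H$ count the edges of $G_\beta$ with $|m_i-m_j|>\eta s$. Given $U_1,\dots,U_n$, the $m_i$ are independent. Revealing them in the order of the $U_i$ gives
$$Ee^{-H}\le2E\prod_i\{1-q(U_i)/2\}\le2e^{-c_0n/4}.$$
So whp $H\ge c_0n/8$ for every such $\beta\in\mathcal N$. By (i), all but $o(n)$ of these edges belong to $G_\alpha$.

**(iv)** In (4.9), take $\mathcal W=\theta^\perp$, $r=(p/n)^{1/4}/\log n$ and $t=\kappa^{-4}/n$. Retain $2N$ directions, where $N=\lfloor\frac12(r/2t)^{p-1}\rfloor$. This $N$ has the stated size, and the proof of (ii) bounds the overlaps. By (4.10), each of the paths has $ES_G\le Cr^2$. By Markov's inequality, whp at least half of them have $S_G\le r^2\log n=\sqrt{p/n}/\log n$.

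**(v)** The variables $m_i^4\le C_0^4T_i^4$ are uniformly integrable by (A2), so the weak law of large numbers applies. □

### 4.3 Decomposition of $R(\alpha)$

Assume the conditions of Theorem 2.2 and rescale so that $\sigma=1$. In Lemmas 4.5–4.7 we fix an arbitrary sequence of designs with the properties in Lemma 4.4. Probabilities and expectations there are conditional on the design.

Put $c_{iG}=\sum_{j:ij\in G}(m_i-m_j)$. Then $\sum_ic_{iG}=0$ and $\sum_ic_{iG}^2\le8nS_G$. Define

$$F_G=Z_G(\epsilon)-\frac1{\sqrt n}\sum_ic_{iG}\epsilon_i-\sqrt nS_G,\qquad F=\max_{G\in\mathcal G}F_G.$$

Let $\hat G$ be a maximizer, with ties broken by a fixed rule. Expanding the squares in (2.1) gives

$$\hat R=\frac1n\sum_i\epsilon_i^2-\frac{F+r_n}{\sqrt n},\qquad0\le r_n\le n^{-1/2}\max_i\epsilon_i^2.\tag{4.13}$$

The remainder comes from the two endpoints of the path. Since $E\epsilon^4<\infty$, we have $Er_n^2\to0$.

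Let $\mathcal N_0=\{\beta\in\mathcal N:s(\beta,\theta)\le(p/n)^{1/4}\log n\}$. By (4.11), $\log|\mathcal N_0|\le\frac12u_n^2+O(p\log\log n)$. Choose $\hat\beta\in\mathcal N$ within $\delta$ of a direction that generates $\hat G$.

**Lemma 4.5.** *In either case, $F$ and $Z_{G_{\hat\beta}}(\epsilon)$ both equal $u_n+o_p(a_n)$. Whp, $\hat\beta\in\mathcal N_0$, and every $G\in\mathcal G$ with $F_G\ge0$ has $S_G\le5\sqrt{L/n}$.*

*Proof.* Take $M$ from Lemma 4.2 with $\zeta=\epsilon$. Let $y_i$ be the centered version of $\epsilon_i\mathbf 1(|\epsilon_i|\le M)$. For all real $t$,
$$Ee^{ty_i}\le\exp(4t^2M^2/\log M).$$
Indeed, the left side is at most $1+t^2M$ if $2|t|M\le\log M$, and at most $e^{2|t|M}$ otherwise.

Apply this sub-Gaussian bound and (4.1) to $\sum_ic_{iG}y_i$, and the Cauchy–Schwarz inequality to the discarded errors. The centering is immaterial because $\sum_ic_{iG}=0$. Whp, for all $G\in\mathcal G$,
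$$\Big(\sum_ic_{iG}\epsilon_i\Big)^2\le CnS_G\Big\{\frac{LM^2}{\log M}+\sum_i\epsilon_i^2\mathbf 1(|\epsilon_i|>M)\Big\}.$$
The expression in braces is $o_p(\sqrt n\,a_n)$ by (4.4). Consequently, uniformly in $G$,

$$Z_G-\tfrac32\sqrt nS_G-o_p(a_n)\le F_G\le Z_G-\tfrac12\sqrt nS_G+o_p(a_n).\tag{4.14}$$

Apply Lemma 4.3(iii) to the family in Lemma 4.4(iv). With (4.3), this gives $F\ge u_n-o_p(a_n)$.

By (4.1) and Lemma 4.3(i), $\max_{\mathcal G}Z_G\le\sqrt{6L}+o_p(a_n)$. The upper bound in (4.14) now gives the claim about $S_G$. This claim applies to $\hat G$, so Lemma 4.4(iii) shows that $\hat\beta\in\mathcal N_0$ whp. Finally, Lemmas 4.4(i) and 4.3(i, ii) give
$$F\le Z_{\hat G}+o_p(a_n)=Z_{G_{\hat\beta}}+o_p(a_n)\le u_n+o_p(a_n).\qquad\square$$

In Case G this locates $F$ only to within $o_p(\sqrt L)$. To show that its fluctuations vanish, we first prove that the maximizing path is sensitive to small changes in the errors.

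Fix $t\in(0,1)$. Let $B$ contain each index independently with probability $t$. Obtain $\epsilon^t$ from $\epsilon$ by replacing the coordinates in $B$ with independent copies. A superscript $t$ denotes a quantity computed from $\epsilon^t$.

**Lemma 4.6.** *If $L=o(n)$, then $|\hat G\cap\hat G^t|=o_p(n)$.*

*Proof.* Work in Case G. Call $(\alpha,\beta)\in\mathcal N_0^2$ close if $s(\alpha,\beta)<\kappa^{-4}/n$. By (4.11), the number of close pairs is at most
$$|\mathcal N_0|(C\kappa^{-7})^{p-1}\le\exp\{u_n^2/2+o(L)\}.$$

Condition on $B$ with $|B|\ge tn/2$, an event that holds whp. Let $\xi,\xi^t$ be the standardized truncations from Lemma 4.2. The sum $Z_{G_\alpha}(\xi)+Z_{G_\beta}(\xi^t)$ is a form of the type in Lemma 4.1 in at most $2n$ variables. A monomial occurs in both summands only if it comes from a common edge avoiding $B$. There are at most $n-|B|$ such edges. The sum of the squared coefficients is therefore at most $2+2(1-t/2)=4-t$.

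By (4.5) and a union bound, whp
$$Z_{G_\alpha}(\xi)+Z_{G_\beta}(\xi^t)\le(4-t/2)^{1/2}u_n\quad\text{for all close pairs}.$$
By Lemmas 4.2 and 4.5, this sum equals $\{2+o_p(1)\}u_n$ at $(\hat\beta,\hat\beta^t)$. So whp that pair is not close, and Lemma 4.4(i, ii) completes the proof. □

**Lemma 4.7.** *If $L=o(n)$, then $\mathrm{Var}(F)\to0$.*

*Proof.* Let $\epsilon'$ be a further independent copy of $\epsilon$. Let $\Delta_i$ be $F(\epsilon)$ minus the value of $F$ after its $i$th argument is replaced by $\epsilon_i'$. Define $\Delta_i^t$ from $\epsilon^t$ with the same $\epsilon_i'$. Let $\iota$ be an independent uniform index, and put $h_i=\sum_{j:ij\in\hat G}\epsilon_j$. We first show that

$$\sqrt n\Delta_\iota-(\epsilon_\iota-\epsilon_\iota')h_\iota\to0\quad\text{in }L^2.\tag{4.15}$$

Each $F_G$ is affine in $\epsilon_i$. Keeping the path $\hat G$ after the replacement therefore gives
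$$\sqrt n\Delta_i\le A_i:=(\epsilon_i-\epsilon_i')(h_i-c_{i\hat G}).$$
The law of $\Delta_i$ is symmetric, so the nonnegative variable $A_\iota-\sqrt n\Delta_\iota$ has mean
$$EA_\iota=2n^{-1/2}EZ_{\hat G}-E(\epsilon_\iota c_{\iota\hat G}).$$
The variable $n^{-1/2}Z_{\hat G}$ is $o_p(1)$ and is bounded in modulus by $n^{-1}\sum\epsilon_i^2$, so its mean tends to zero. By Lemmas 4.5 and 4.4(v), $Ec_{\iota\hat G}^2\le8ES_{\hat G}\to0$. Thus $EA_\iota\to0$, and (4.15) holds in probability.

Paths have degree at most two, so $Eh_\iota^4$ and $Ec_{\iota\hat G}^4$ are bounded. The variable $\epsilon_\iota-\epsilon_\iota'$ has a fixed law with four moments. By the Cauchy–Schwarz inequality, $A_\iota^2$ and $(\epsilon_\iota-\epsilon'_\iota)^2h_\iota^2$ are uniformly integrable. So is $n\Delta_\iota^2$, because $\sqrt n\Delta_\iota$ is symmetric and its positive part is at most $|A_\iota|$. This proves (4.15), and also that $\sum_iE\Delta_i^2\le C$.

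Let $v_k$ be the total variance of the terms of order $k$ in the Hoeffding decomposition of $F$. Put $\Gamma(t)=\sum_{k\ge1}k(1-t)^{k-1}v_k$. This function is nonincreasing, and $\Gamma(0)=\frac12\sum_iE\Delta_i^2\le C$. Hence

$$\mathrm{Var}(F)=\int_0^1\Gamma(x)\,dx\le Ct+(1-t)\Gamma(t).\tag{4.16}$$

Orthogonality of the decomposition, followed by (4.15) for both $\epsilon$ and $\epsilon^t$, gives
$$2(1-t)\Gamma(t)=\sum_iE[\Delta_i\Delta_i^t\mathbf 1(i\notin B)]=E\,\Pi(\hat G,\hat G^t)+o(1),$$
where
$$\Pi(G,H)=\frac1n\sum_{i\notin B}\ \sum_{j:ij\in G}\ \sum_{k:ik\in H}(\epsilon_i^2+1)\epsilon_j\epsilon_k^t.$$

Choose a bounded $\psi$ with $E\psi(\epsilon_1)=0$ and $\|\epsilon_1-\psi(\epsilon_1)\|_4\le\eta\le1$. Let $\tilde\Pi$ be obtained from $\Pi$ by applying $\psi$ to each error. Every index occurs at most four times in each of the roles $i,j,k$. Hölder's inequality therefore gives $E\max_{G,H}|\Pi-\tilde\Pi|\le C\eta$.

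For fixed $G,H$ and $B$, the terms of $\tilde\Pi$ with $j\ne k$ have mean zero, and there are at most $2|G\cap H|$ other terms. Changing one error changes $\tilde\Pi$ by $O(1/n)$. By (4.2) and a union bound over at most $e^{6L}$ pairs,
$$|\tilde\Pi(G,H)|\le C_\psi|G\cap H|/n+o_p(1)\quad\text{uniformly in }G,H\in\mathcal G.$$
Lemma 4.6 and bounded convergence give $E\tilde\Pi(\hat G,\hat G^t)\to0$. Since $\eta$ is arbitrary, $\Gamma(t)\to0$. Letting $t\downarrow0$ in (4.16) finishes the proof. □

Lemmas 4.5 and 4.7 give $EF=u_n+o(a_n)$. By (4.13),
$$\sqrt n\,b_n=u_n+o(a_n),\qquad nE\Big(\hat R+b_n-\frac1n\sum_i\epsilon_i^2\Big)^2=\mathrm{Var}(F+r_n)\to0.$$
These statements hold along every sequence of designs with the properties in Lemma 4.4, and those properties hold whp. Case G thus gives parts (i) and (ii) of Theorem 2.2, and Case F gives part (iii).

**Lemma 4.8.** *Under the conditions of Corollary 2.3, $\hat\tau^2\to\tau^2$ in probability.*

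*Proof.* The path $G=G_{\hat\theta}$ has $F_G\ge F-n^{-1/2}\max\epsilon_i^2\ge0$ whp. Hence $S_G=o_p(1)$ by Lemma 4.5. Since $\sum_{ij\in G}|m_i-m_j|^5=O_p(n)$, Hölder's inequality gives $\sum_{ij\in G}(m_i-m_j)^4=o_p(n)$.

Next, uniformly over $H\in\mathcal G$,
$$\frac1{2n}\sum_{ij\in H}(\epsilon_i-\epsilon_j)^4=E\epsilon^4+3\sigma^4+o_p(1).$$
For bounded errors this follows from (4.1) and (4.2), and the general case follows by approximation in $L^4$. Minkowski's inequality combines the two statements. □

### 4.4 The Limit in High Dimension

Assume now only the conditions of Theorem 2.5.

**Lemma 4.9.** *It suffices to prove Theorem 2.5 when $\mu$ has finite support.*

*Proof.* Replace $\epsilon_i$ by a centered, finitely valued function $\psi(\epsilon_i)$ at $L^2$ distance at most $\eta$. By the seminorm property, $\hat R^{1/2}$ changes by at most $\sqrt2\eta+o_p(1)$.

A coupling of the original errors can be mapped through $\psi$. Conversely, a coupling of the discretized errors can be lifted by drawing each original error independently from its conditional law given the value of $\psi$. Neither operation increases information, and each changes $d(\pi)^{1/2}$ by at most $\sqrt2\eta$. So $V(\gamma)^{1/2}$ changes by at most $\sqrt2\eta$. □

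From now on $\mu$ has a finite support $\mathcal E$. The next proof combines the entropic self-coupling with positive definiteness of the Gaussian kernel. Feydy et al. (2019) used this combination to prove convexity of their Sinkhorn negentropy.

**Lemma 4.10.** *$\hat R\ge V(\gamma)-o_p(1)$.*

*Proof.* Since $V(\infty)=0$, suppose $\gamma<\infty$. Fix $\lambda>0$ and put $k(x)=e^{-x^2/(2\lambda)}$. The function
$$f\mapsto\tfrac12\sum_{x,y}e^{f(x)+f(y)}k(x-y)\mu(x)\mu(y)-\sum_xf(x)\mu(x)$$
is coercive on $\mathbb R^{\mathcal E}$. At a minimizer, $\phi=e^f$ satisfies $\sum_y\phi(x)\phi(y)k(x-y)\mu(y)=1$ for all $x$. Thus $\pi_\lambda(x,y)=\phi(x)\phi(y)k(x-y)\mu(x)\mu(y)$ is a coupling, and
$$2\lambda E\log\phi(\epsilon_1)=d(\pi_\lambda)+\lambda I(\pi_\lambda).$$

Let $K_z$ be the operator on $L^2(\mu)$ with kernel $\phi(x)\phi(y)k(x-y+z)$. The operator $K_0$ is symmetric and Markov, so $\|K_0\|\le1$. Write $k(x)=Ee^{\mathrm i\omega x}$ with $\omega\sim N(0,1/\lambda)$, and put $\hat f(\omega)=\sum_xf(x)\phi(x)\mu(x)e^{\mathrm i\omega x}$. Then
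$$|\langle f,K_zh\rangle|\le E|\hat f(\omega)\hat h(\omega)|\le\langle f,K_0f\rangle^{1/2}\langle h,K_0h\rangle^{1/2}.$$
Hence $\|K_z\|\le1$ for every $z$.

For $G\in\mathcal G$, let $\Lambda_G=\prod_{ij\in G}\phi(\epsilon_i)\phi(\epsilon_j)k(Y_i-Y_j)$. If $z_1,\dots,z_{n-1}$ are the successive differences of $m$ along $G$, then
$$E(\Lambda_G\mid\mathbf X)=\langle1,K_{z_1}\cdots K_{z_{n-1}}1\rangle\le1.$$
By (4.1), $\log|\mathcal G|\le n\gamma+o(n)$. So $\max_G\log\Lambda_G\le n\gamma+o_p(n)$. Also, uniformly in $G$,
$$\lambda\log\Lambda_G=2\lambda\sum_i\log\phi(\epsilon_i)-nQ_G(Y)+O(1).$$
The law of large numbers now gives
$$\hat R\ge\min_\pi\{d(\pi)+\lambda(I(\pi)-\gamma)\}-o_p(1).$$
The couplings form a compact convex set. The expression in braces is continuous and convex in $\pi$, and affine in $\lambda$. By the minimax theorem, the supremum of its minimum over $\lambda>0$ is $V(\gamma)$. □

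**Lemma 4.11.** *$\hat R\le V(\gamma)+o_p(1)$.*

*Proof.* By (4.10) with $w=0$ and the law of large numbers, $R(\theta)\to V(0)$. This settles $\gamma=0$.

Let $\gamma>0$. Mixing an optimal coupling with $\mu\otimes\mu$ gives strictly positive couplings $\pi$ with $I(\pi)<\gamma$ and $d(\pi)$ arbitrarily close to $V(\gamma)$. Fix one, write $I=I(\pi)$, and take $\eta>0$ with $I+2\eta<\gamma$.

For large $n$ there is a subspace $\mathcal W\perp\theta$ of dimension $\lceil(I+2\eta)n/\log n\rceil$. Put $\ell=(\log n)/n$, $r=1/\log n$ and $\mathcal A=\mathcal A(r,\ell\log n)$. By (4.9), $|\mathcal A|\ge e^{n(I+\eta)}$.

The signal is negligible on $\mathcal A$. Indeed, by (4.8), uniformly in $\alpha\in\mathcal A$,
$$\sum_{ij\in G_\alpha}|T_i-T_j|\le2\max_i|T_i|+4r\Xi=o_p(n),\qquad\sum_{ij\in G_\alpha}|T_i-T_j|^3\le8\sum_i|T_i|^3=O_p(n).$$
The Cauchy–Schwarz inequality gives $\max_{\mathcal A}S_{G_\alpha}=o_p(1)$. It is therefore enough to show that $H=\min_{\mathcal A}Q_{G_\alpha}(\epsilon)$ is at most $d(\pi)+3\eta$ whp.

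Changing one pair $(X_i,\epsilon_i)$ changes $H$ by $O(1/n)$, if ties are broken by index. By (4.2), it suffices to prove

$$P\{H\le d(\pi)+\eta\}\ge e^{-o(n)}.\tag{4.17}$$

Divide $\mathbb R$ into intervals of length $\ell$, and call a product of $n$ of them a cube. Let $A\subset\mathbb R^n$ be the set of $u$ whose sorting path $G$ has $Q_G(\epsilon)\le d(\pi)+\eta$. Let $v(u)$ be the Lebesgue fraction of the cube containing $u$ that lies in $A$. Define
$$\Lambda(u)=\frac{\mathbf 1(u\in A)}{v(u)}\quad\text{if }v(u)\ge e^{-n(I+\eta)},$$
and $\Lambda(u)=0$ otherwise. The function $\Lambda$ depends only on the errors, is at most $|\mathcal A|$, and has integral at most $\ell^n$ over each cube. Put $U_\alpha=(\alpha'X_i)_{i\le n}$.

*First moment.* Given the errors and the cube containing $U_\alpha$, the orders within the intervals are independent and uniform. The same is true under Lebesgue measure on the cube. Hence
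$$E\Lambda(U_\alpha)=P\{v(U_\alpha)\ge e^{-n(I+\eta)}\}.$$

Let $n_1,\dots,n_\nu$ be the counts in the nonempty intervals, from left to right. With $K=(\log n)^{1/3}$, we have $E\nu\le2K/\ell+2+n/K^2$. So $\nu\le n/\sqrt{\log n}$ whp. Condition on such counts.

The sorted errors $e_1,\dots,e_n$ have law $P=\mu^{\otimes n}$ and are divided into blocks of lengths $n_j$. Let $\mathbf t=(t_1,\dots,t_\nu)$ list the empirical distributions of the blocks. The number of possible lists is at most
$$\prod_j(n_j+1)^{|\mathcal E|}\le(1+n/\nu)^{\nu|\mathcal E|}=e^{o(n)}.$$
Let $E_0$ be the event that $(2n)^{-1}\sum_k(e_{k+1}-e_k)^2\le d(\pi)+\eta$. Then $v(U_\alpha)=P(E_0\mid\mathbf t)$, since both are the proportion of within-block permutations for which $E_0$ holds.

Let $P^*$ be the law of the stationary Markov chain with $(e_1,e_2)\sim\pi$. This chain mixes geometrically. Bounding relative entropy by the $\chi^2$ distance gives $E^*[n_j\mathrm{KL}(t_j\|\mu)]\le C$. Together with the ergodic theorem, this shows that the event
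$$E_0\cap\Big\{\frac{dP^*}{dP}\le e^{n(I+\eta/2)}\Big\}\cap\Big\{\sum_jn_j\mathrm{KL}(t_j\|\mu)\le\sqrt{n\nu}\Big\}$$
has $P^*$-probability tending to one. For some list $\mathbf t^0$, its intersection with $\{\mathbf t=\mathbf t^0\}$ has $P^*$-probability $e^{-o(n)}$. For that list and large $n$,
$$P(E_0\mid\mathbf t=\mathbf t^0)\ge P(E_0,\ \mathbf t=\mathbf t^0)\ge e^{-n(I+\eta)}.$$
The lower bound for the probability of a type (Cover and Thomas 2006, Theorem 11.1.4) gives
$$P(\mathbf t=\mathbf t^0)\ge\prod_j(n_j+1)^{-|\mathcal E|}e^{-n_j\mathrm{KL}(t_j^0\|\mu)}=e^{-o(n)}.$$
Thus $E\Lambda(U_\alpha)\ge e^{-o(n)}$, uniformly in $\alpha$.

*Second moment.* Take distinct $\alpha,\beta\in\mathcal A$, so that $s=s(\alpha,\beta)\ge\ell\log n$. Let $f$ be the density of $(\alpha'X,\beta'X)$. In orthonormal coordinates on the span of $\alpha$ and $\beta$, each grid square becomes a parallelogram of diameter at most $3\ell/s$. By (2.3),
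$$\sum_{\text{squares }\Sigma}\ell^2\sup_\Sigma f\le1+3C_0/\log n.$$
Condition on the errors, and bound the joint density of $(U_\alpha,U_\beta)$ by its supremum on each product of two cubes. This gives
$$E\Lambda(U_\alpha)\Lambda(U_\beta)\le(1+3C_0/\log n)^n=e^{o(n)}.$$
Also $E\Lambda(U_\alpha)^2\le|\mathcal A|$.

The sum $\sum_{\alpha\in\mathcal A}\Lambda(U_\alpha)$ therefore has mean at least $|\mathcal A|e^{-o(n)}$ and second moment at most $|\mathcal A|^2e^{o(n)}$. It is positive with probability at least $e^{-o(n)}$, which proves (4.17). □
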